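\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tx}{\widetilde{x}}

\title{Sharp eigenvector error bounds for polynomial eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The eigenvector error bounds of Nakatsukasa and Tisseur and of P\'erez divide the residual norm $\rho$ of an approximate eigenpair by a separation taken from a linearization.
We determine the worst-case error without assuming any separation.
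Near any finite eigenvalue of a regular matrix polynomial, the largest possible angle to the eigenspace is $(\kappa+o(1))\rho^\alpha$ as $\rho\to0$, and we give $\alpha$ and $\kappa$ explicitly in terms of Jordan chains.
If the longest chain has length $m$, then P\'erez's bound for any fixed linearization is at least a multiple of $\rho^{1/m}$, whereas $\alpha$ can be as large as $1$.
We also give a bound that never exceeds P\'erez's, whichever linearization is used.
For eigenvalues of geometric multiplicity one we prove two further results.
The first determines the worst-case error up to a factor depending only on the degree, under an explicit smallness condition that allows clusters.
The second encloses the error using only the polynomial and the approximate eigenpair, and attains both $\alpha$ and $\kappa$ as $\rho\to0$.
Examples show the size of the gains.
\end{abstract}

\section{Introduction}\label{sec:intro}
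Consider a \emph{matrix polynomial} of degree $d$,
\begin{equation}\label{eq:poly}
P(\lambda)=\lambda^dA_d+\cdots+\lambda A_1+A_0,\qquad A_i\in\mathbb{C}^{n\times n},
\end{equation}
which is \emph{regular}, meaning that $\det P(\lambda)\not\equiv0$.
The \emph{polynomial eigenvalue problem} asks for its \emph{eigenpairs}, the pairs $(\lambda_0,x)$ with $x\neq0$ and $P(\lambda_0)x=0$.
It is usually solved by passing to a larger pencil $L(\lambda)$ with the same eigenvalues, called a \emph{linearization}.
The outcome is an approximate eigenpair $(\mu,\tx)$ with $\|\tx\|=1$, and what we can observe is its residual
\[
r:=P(\mu)\tx,\qquad \rho:=\|r\|.
\]
We ask how far $\tx$ can be from an exact eigenvector when $\rho$ is small.

Nakatsukasa and Tisseur \cite{NT} bounded this error by lifting $\tx$ to a linearization.
P\'erez \cite[Theorem 4.1]{Perez} extended their approach to a wide class of linearizations with a factorization $L(\lambda)H(\lambda)=g(\lambda)\otimes P(\lambda)$, and proved
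\begin{equation}\label{eq:old}
\sin\angle(x,\tx)\le\beta_L:=\frac{\|g(\mu)\|\,\rho}{\sep_L(\mu,v)},\qquad v=H(\lambda_0)x.
\end{equation}
The denominator measures the separation of $\mu$ from the remaining eigenvalues of $L(\lambda)$; see Section \ref{sec:lin}.
Thus \eqref{eq:old} depends on the linearization, deteriorates at multiple or clustered eigenvalues, and involves the unknown eigenvector.

Other results avoid linearizations.
For a simple eigenvalue, Dedieu and Tisseur \cite{DT} found first-order condition numbers, and Shao \cite[Theorem 1]{Shao} gave a first-order perturbation bound with an explicit remainder.
Also for a simple eigenvalue, Jia and Zheng \cite[Theorem 3.1]{JZ} bounded the angle by a multiple of $\rho+\|P'(\lambda_0)\||\mu-\lambda_0|$, up to higher-order terms.
Bounds for invariant pairs \cite{JL,SX} allow multiple eigenvalues, but they concern a whole invariant pair rather than a single approximate eigenvector.
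When the longest Jordan chain has length $m$, error estimates with exponent $1/m$ are classical (see, e.g., \cite{Karma}), and the sharp constants for the \emph{eigenvalue} are known as H\"older condition numbers \cite{KPM,MBO}.

Our main result, Theorem \ref{thm:main}, gives the exact exponent and the exact asymptotic constant of the \emph{eigenvector} error, measured as the angle to the eigenspace, at a finite eigenvalue with any Jordan structure.
The exponent is
\[
\alpha=\min_i\frac{k_i}{m_i},
\]
where $m_i$ is the length of the $i$th Jordan chain and $k_i$ is the number of its leading vectors that lie in the eigenspace.
For pencils this is the classical $1/m$.
For matrix polynomials it can be any rational number in $(0,1]$, and it need not come from the longest chain.
We show that \eqref{eq:old}, for a fixed linearization, never does better than the exponent $1/m$.
To our knowledge, the general formulas for the exponent and the constant are new.

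Section \ref{sec:prelim} collects the necessary background.
Section \ref{sec:bounds} contains the main theorem and, for geometric multiplicity one, a nonasymptotic two-sided estimate that covers clusters.
Section \ref{sec:compare} compares these results with \eqref{eq:old}, and sharpens the bound of \cite{Perez} for block Kronecker linearizations.
Section \ref{sec:computable} shows that, for geometric multiplicity one, the sharp bound can be attained without knowing the eigenpair.
Examples are given in Section \ref{sec:examples}.

All norms are 2-norms.
We write $M^+$ for the pseudoinverse of $M$, and $\sigma_j(M)$ for its $j$th largest singular value.
The orthogonal projector onto the \emph{orthogonal complement} of a subspace $\mathcal S$ is $\Pi_{\mathcal S}$, and a vector in place of $\mathcal S$ stands for its span.
The notation $a\asymp b$ means that $a/b$ lies between two positive constants.
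Throughout, $P(\lambda)$ is regular, $\lambda_0$ is a finite eigenvalue, and
\[
\X:=\ker P(\lambda_0),\qquad P_j:=P^{(j)}(\lambda_0)/j!.
\]
We assume $P_0\ne0$, since otherwise $\X=\mathbb C^n$ and the error is zero.

\section{Preliminaries}\label{sec:prelim}

\subsection{Angles and worst-case errors}
The angle between a subspace $\mathcal S$ and a unit vector $y$ is given by $\sin\angle(\mathcal S,y)=\|\Pi_{\mathcal S}y\|$.
We measure the sharpness of a bound against the following quantities.

\begin{definition}[worst-case errors]
For $\varepsilon>0$, let $\Gamma_\varepsilon$ be the connected component containing $\lambda_0$ of the set $\{\mu:\sigma_{\min}(P(\mu))\le\varepsilon\}$. We put
\begin{align*}
\delta(\varepsilon)&:=\sup\{|\mu-\lambda_0|:\mu\in\Gamma_\varepsilon\},\\
\omega(\varepsilon)&:=\sup\{\sin\angle(\X,y):\ \mu\in\Gamma_\varepsilon,\ \|y\|=1,\ \|P(\mu)y\|\le\varepsilon\}.
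\end{align*}
\end{definition}

A unit vector $y$ satisfies $\|P(\mu)y\|\le\varepsilon$ exactly when $(\mu,y)$ becomes an eigenpair after a change of norm at most $\varepsilon$ in $A_0$.
Hence $\delta$ and $\omega$ also describe the sensitivity of $\lambda_0$ and $\X$ to perturbations.

\subsection{Error bounds from linearizations}\label{sec:lin}
A linearization of $P(\lambda)$ is a pencil $L(\lambda)=A-\lambda B$ that is unimodularly equivalent to $\diag(P(\lambda),I_{(d-1)n})$.
The hypotheses of \cite{Perez} are the following.
\begin{itemize}
\item[P1.] On a region $\Omega\ni\lambda_0$ we have $L(\lambda)H(\lambda)=g(\lambda)\otimes P(\lambda)$, with $H(\lambda)\in\mathbb{C}^{dn\times n}$ and $0\ne g(\lambda)\in\mathbb{C}^d$.
\item[P2.] $(e_i^T\otimes I_n)H(\lambda)=I_n$ on $\Omega$, for some $i$.
\end{itemize}
For $0\neq x\in\X$, the vector $v=H(\lambda_0)x$ is then an eigenvector of $L(\lambda)$.
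A generalized Schur form whose first right Schur vector is $v/\|v\|$ shows that $L(\lambda)$ is unitarily equivalent to
\begin{equation}\label{eq:schur}
\begin{bmatrix}(\lambda_0-\lambda)b_{11}&*\\0&\widehat A-\lambda\widehat B\end{bmatrix},\qquad |b_{11}|=\frac{\|Bv\|}{\|v\|}.
\end{equation}
The main theorem of \cite{Perez} states that \eqref{eq:old} holds with $\sep_L(\mu,v)=\sigma_{\min}(\widehat A-\mu\widehat B)$, for every $\mu\in\Omega$ that is not an eigenvalue.
An elementary lemma expresses this separation without a Schur form.

\begin{lemma}\label{lem:sep}
Let $M$ be nonsingular and let $\mathcal S$ be a proper subspace.
If the columns of $Z$ and $Y$ are orthonormal bases of $\mathcal S^\perp$ and $(M\mathcal S)^\perp$, then
$\sigma_{\min}(Y^*MZ)=\|\Pi_{\mathcal S}M^{-1}\|^{-1}$.
\end{lemma}
\begin{proof}
The matrix $Y^*M$ vanishes on $\mathcal S$, so $Y^*M=(Y^*MZ)Z^*$.
Since $Y^*M$ has full row rank, the square matrix $Y^*MZ$ is nonsingular.
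Thus $Z^*M^{-1}=(Y^*MZ)^{-1}Y^*$, and we take norms.
\end{proof}

The separation in \eqref{eq:old} is therefore the case $F=L$ of
\begin{equation}\label{eq:sep}
\sep_F(\mu,\mathcal S):=\|\Pi_{\mathcal S}F(\mu)^{-1}\|^{-1},
\end{equation}
which makes sense for any matrix polynomial $F(\lambda)$ with $F(\mu)$ nonsingular.

\subsection{The local Smith form and Jordan chains}
By the Smith normal form \cite{GLR}, there are $n\times n$ matrix polynomials $U(z)$ and $W(z)$, nonsingular at $z=0$, and integers $m_1\ge\cdots\ge m_n\ge0$ such that
\begin{equation}\label{eq:smith}
P(\lambda_0+z)U(z)=W(z)\diag(z^{m_1},\dots,z^{m_n}).
\end{equation}
This form is a standard tool in eigenvalue perturbation theory \cite{LN}.
Let $u_i(z)$ and $w_i(z)$ be the columns of $U(z)$ and $W(z)$.
For $m_i>0$, the first $m_i$ Taylor coefficients of $u_i(z)$ form a Jordan chain, and the corresponding vectors $u_i(0)$ form a basis of $\X$.

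Fix $R_0\in(0,1]$ such that $U(z)$ and $W(z)$ are nonsingular for $|z|\le R_0$. Then
\begin{equation}\label{eq:sv}
\sigma_j\bigl(P(\lambda_0+z)^{-1}\bigr)\asymp|z|^{-m_j}\qquad(0<|z|\le R_0).
\end{equation}
Since $\sigma_{\min}(P(\mu))\le\rho$, it follows that
\begin{equation}\label{eq:eigval}
|\mu-\lambda_0|=O(\rho^{1/m_1})\qquad\text{whenever }|\mu-\lambda_0|\le R_0.
\end{equation}

\section{Sharp eigenvector error bounds for polynomial eigenvalue problems}\label{sec:bounds}
We start with an observation.
If $\mu$ is not an eigenvalue, then $\Pi_{\mathcal S}\tx=\Pi_{\mathcal S}P(\mu)^{-1}r$ for every proper subspace $\mathcal S$. Hence
\begin{equation}\label{eq:linear}
\sin\angle(\mathcal S,\tx)\le\frac{\rho}{\sep_P(\mu,\mathcal S)},
\end{equation}
with equality when $r$ is a dominant right singular vector of $\Pi_{\mathcal S}P(\mu)^{-1}$.
So, for a given $\mu$, this is the best bound proportional to $\rho$.
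However, $\sep_P(\mu,\X)$ may tend to zero as $\mu\to\lambda_0$, and then \eqref{eq:linear} does not tell us how the error depends on $\rho$.
We now settle that question.

\subsection{Eigenvalues with arbitrary Jordan structure}
Let $k_i$ be the largest integer $k\le m_i$ such that $z^k$ divides $\Pi_\X u_i(z)$.
Thus $k_i$ counts the leading vectors of the $i$th chain that lie in $\X$, and $k_i\ge1$ when $m_i\ge1$.
We define a matrix polynomial $\Xi(z)$, with columns $\xi_i(z)$, and an exponent $\alpha$ by
\begin{equation}\label{eq:alpha}
\Pi_\X U(z)=\Xi(z)\diag(z^{k_1},\dots,z^{k_n}),\qquad
\alpha:=\min_{m_i>0}\frac{k_i}{m_i}\in\Bigl[\frac1{m_1},1\Bigr].
\end{equation}

Next we define the constant. If $\alpha=1$, we set
\begin{equation}\label{eq:kappa1}
\kappa:=\|\Xi(0)W(0)^{-1}\|.
\end{equation}
If $\alpha<1$, we call $m>0$ \emph{critical} when $m_i=m$ and $k_i=\alpha m$ for some $i$.
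For each critical $m$ we form three matrices, with columns indexed by $\mathcal I_m:=\{i:m_i=m\}$:
\begin{itemize}
\item column $i$ of $U_m$ is the component of $u_i(0)$ orthogonal to all $u_j(0)$ with $m_j>m$;
\item column $i$ of $W_m$ is the component of $w_i(0)$ orthogonal to all $w_j(0)$ with $0\le m_j<m$;
\item column $i$ of $\Xi_m$ is $\xi_i(0)$ if $k_i=\alpha m$, and zero otherwise.
\end{itemize}
Then we set
\begin{equation}\label{eq:kappa2}
\kappa:=\max_{m\text{ critical}}\ \max_{c\ne0}\ \frac{\|\Xi_mc\|}{\|U_mc\|^{1-\alpha}\,\|W_mc\|^{\alpha}}.
\end{equation}
The maximum exists because $U_m$ and $W_m$ have full column rank and the quotient is invariant under scaling of $c$.

\begin{theorem}\label{thm:main}
Let $\lambda_0$ be a finite eigenvalue of a regular matrix polynomial $P(\lambda)$, with $P(\lambda_0)\ne0$, and let $\alpha$ and $\kappa$ be as in \eqref{eq:alpha}--\eqref{eq:kappa2}.
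Then $\kappa>0$, and the following statements hold.
\begin{itemize}
\item[\rm(a)] Every approximate eigenpair $(\mu,\tx)$ with $\mu=\lambda_0+z$ and $|z|\le R_0$ satisfies
\[
\sin\angle(\X,\tx)\le\|\Xi(z)\|\,\|U(z)^{-1}\|^{1-\alpha}\,\|W(z)^{-1}\|^{\alpha}\,\rho^\alpha .
\]
\item[\rm(b)] Uniformly over these pairs, $\sin\angle(\X,\tx)\le(\kappa+o(1))\rho^\alpha$ as $\rho\to0$.
\item[\rm(c)] $\lim_{\varepsilon\to0}\omega(\varepsilon)/\varepsilon^\alpha=\kappa$.
\end{itemize}
In particular, neither $\alpha$ nor $\kappa$ can be improved, and neither depends on the choice of $U(z)$ and $W(z)$.
\end{theorem}
\begin{proof}
If $\rho=0$, then $z=0$ and $\tx\in\X$. So let $\rho>0$, and put
\[
c:=U(z)^{-1}\tx,\qquad b:=\rho^{-1}\diag(z^{m_i})c,\qquad a:=\rho^{-\alpha}\diag(z^{k_i})c.
\]
By \eqref{eq:smith} and \eqref{eq:alpha},
\begin{equation}\label{eq:abc}
\|U(z)c\|=1,\qquad\|W(z)b\|=1,\qquad\|\Xi(z)a\|=\rho^{-\alpha}\sin\angle(\X,\tx).
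\end{equation}
We have $k_i\ge\alpha m_i$ for every $i$, including those with $m_i=0$. So, with the convention $0^0=1$,
\begin{equation}\label{eq:interp}
|a_i|=|z|^{k_i-\alpha m_i}|b_i|^\alpha|c_i|^{1-\alpha}\le|b_i|^\alpha|c_i|^{1-\alpha}.
\end{equation}
H\"older's inequality gives $\|a\|\le\|b\|^\alpha\|c\|^{1-\alpha}$, and (a) follows from \eqref{eq:abc}.

\emph{Proof of} (b) \emph{and of} $\kappa>0$.
If $\alpha=1$, then $k_i=m_i$ for all $i$, and therefore
\begin{equation}\label{eq:K}
\Pi_\X=K(z)P(\lambda_0+z),\qquad K(z):=\Xi(z)W(z)^{-1}.
\end{equation}
Since $\Pi_\X\neq0$, we get $\kappa=\|K(0)\|>0$.
Moreover $\sin\angle(\X,\tx)\le\|K(z)\|\rho$, and (b) follows from \eqref{eq:eigval}.

Now let $\alpha<1$.
If $k_i=\alpha m_i>0$, then $k_i<m_i$, so $\xi_i(0)\ne0$ by the maximality of $k_i$. Hence $\kappa>0$.
Take any sequence of pairs along which $\rho\to0$ and $\rho^{-\alpha}\sin\angle(\X,\tx)\to\ell>0$.
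By (a), it suffices to show $\ell\le\kappa$.
Along the sequence $z\to0$, and $a,b,c$ are bounded. After passing to a subsequence, they converge to $\hat a,\hat b,\hat c$.

Choose $i$ with $\hat a_i\ne0$, and let $m=m_i$.
By \eqref{eq:interp}, we have $k_i=\alpha m$, $\hat b_i\ne0$ and $\hat c_i\ne0$. Hence
\[
z^m/\rho=b_i/c_i\longrightarrow\tau:=\hat b_i/\hat c_i\ne0.
\]
This excludes $m=0$, so $m$ is critical.
If $m_j>m$, then $b_j=z^{m_j-m}(z^m/\rho)c_j\to0$.
If $m_j<m$, then $c_j=z^{m-m_j}(\rho/z^m)b_j\to0$.
In both cases $\hat a_j=0$, by \eqref{eq:interp}.
For $j\in\mathcal I_m$ we have $\hat b_j=\tau\hat c_j$ and $a_j=z^{k_j-k_i}(a_i/c_i)c_j$, where $|a_i/c_i|\to|\tau|^\alpha$.

Let $c'=(\hat c_j)_{j\in\mathcal I_m}$.
We pass to the limit in \eqref{eq:abc} and apply the orthogonal projections that define $U_m$ and $W_m$. This gives
\[
\|U_mc'\|\le1,\qquad\|\tau W_mc'\|\le1,\qquad\ell=|\tau|^\alpha\|\Xi_mc'\|.
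\]
By \eqref{eq:kappa2}, $\ell\le\kappa\|U_mc'\|^{1-\alpha}\|\tau W_mc'\|^\alpha\le\kappa$.

\emph{Proof of} (c).
For small $\varepsilon$, the connected set $\Gamma_\varepsilon$ misses the circle $|\mu-\lambda_0|=R_0$, and so lies inside it.
Thus (b) gives $\limsup\omega(\varepsilon)/\varepsilon^\alpha\le\kappa$.

For the lower bound, suppose that $\tx(t)$, for small $t>0$, is a continuous curve of unit vectors such that, as $t\to0$,
\begin{equation}\label{eq:curve}
\rho(t):=\|P(\lambda_0+t)\tx(t)\|\to0,\qquad\frac{\sin\angle(\X,\tx(t))}{\rho(t)^\alpha}\to\kappa'.
\end{equation}
For small $\varepsilon$ there is a least $t_\varepsilon>0$ with $\rho(t_\varepsilon)=\varepsilon$, and $t_\varepsilon\to0$ as $\varepsilon\to0$.
The segment from $\lambda_0$ to $\lambda_0+t_\varepsilon$ lies in $\Gamma_\varepsilon$, so $\liminf\omega(\varepsilon)/\varepsilon^\alpha\ge\kappa'$.
It remains to construct such curves.

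Let $\alpha=1$.
The vectors $s$ for which $P(\lambda)^{-1}s$ has no pole at $\lambda_0$ form a proper subspace.
For a unit vector $s$ outside this subspace, normalize $P(\lambda_0+t)^{-1}s$.
By \eqref{eq:K}, this curve satisfies \eqref{eq:curve} with $\kappa'=\|K(0)s\|$, which can be made arbitrarily close to $\kappa$.

Let $\alpha<1$, and let $m$ and $c'=(c_j)_{j\in\mathcal I_m}$ attain the maximum in \eqref{eq:kappa2}.
By the definitions of $U_m$ and $W_m$, we can choose the $c_j$ with $m_j>m$, and independently those with $m_j<m$, so that
\[
\sum_{m_j\ge m}c_ju_j(0)=U_mc',\qquad\sum_{m_j\le m}c_jw_j(0)=W_mc'.
\]
Put $y(t):=\sum_{j=1}^nc_j\,t^{\max\{m-m_j,0\}}u_j(t)$. Then
\begin{gather*}
y(t)=U_mc'+O(t),\qquad P(\lambda_0+t)y(t)=t^m\bigl(W_mc'+O(t)\bigr),\\
\Pi_\X y(t)=t^{\alpha m}\bigl(\Xi_mc'+O(t)\bigr).
\end{gather*}
For the last identity, note that $k_j\ge\alpha m_j>\alpha m$ when $m_j>m$, and that $m-m_j+k_j\ge m-(1-\alpha)m_j>\alpha m$ when $m_j<m$.
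Hence $y(t)/\|y(t)\|$ satisfies \eqref{eq:curve} with $\kappa'=\kappa$.
\end{proof}

So the worst-case error is $O(\rho)$ if and only if the Jordan chains in \eqref{eq:smith} lie in the eigenspace, however long they are.
The proof uses only \eqref{eq:smith} with holomorphic $U$ and $W$. It therefore applies unchanged to regular holomorphic matrix functions, which also have this form \cite{GT}.
The formulas simplify in two cases.

\begin{corollary}\label{cor:explicit}
Under the assumptions of Theorem \ref{thm:main}, the following statements hold.
\begin{itemize}
\item[\rm(a)] If $d=1$, then $\alpha=1/m_1$.
\item[\rm(b)] Let $\X$ be spanned by a unit vector $x$, let $m$ be the algebraic multiplicity of $\lambda_0$, and let $k$ be the least index with $P_kx\ne0$.
Then $\alpha=k/m$. If $k<m$, then
\[
\kappa=\gamma^{k/m}\|P_0^+P_kx\|,\qquad\gamma:=\lim_{z\to0}|z|^m\|P(\lambda_0+z)^{-1}\|.
\]
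\end{itemize}
\end{corollary}
\begin{proof}
(a) If $m_i\ge2$, then $P_1u_i(0)+P_0u_i'(0)=0$.
If $u_i'(0)$ were in $\X$, we would get $P(\lambda)u_i(0)\equiv0$, contrary to regularity.
So $k_i=1$ whenever $m_i>0$.

(b) Here $m_1=m$ and $m_2=0$.
Scale $u_1$ and $w_1$ so that $u_1(z)=\varphi(z)x+z^{k_1}\xi_1(z)$ with $\varphi(0)=1$. Then
\[
\varphi(z)P(\lambda_0+z)x=z^mw_1(z)-z^{k_1}P(\lambda_0+z)\xi_1(z).
\]
If $k_1=m$, this gives $k\ge m$, while \eqref{eq:sv} gives $k\le m$.
If $k_1<m$, then $0\ne\xi_1(0)\perp x$, so $P_0\xi_1(0)\ne0$. Hence $k=k_1$ and $\xi_1(0)=-P_0^+P_kx$.
Finally, $z^mP(\lambda_0+z)^{-1}\to xe_1^TW(0)^{-1}$.
So $\gamma=\|e_1^TW(0)^{-1}\|$, which is the reciprocal of the distance $\|W_m\|$ from $w_1(0)$ to the span of the other columns of $W(0)$.
Now use \eqref{eq:kappa2}.
\end{proof}

\begin{remark}
For a simple eigenvalue, \eqref{eq:K} and Lemma \ref{lem:sep} give $\kappa=\|(Y^*P_0Z)^{-1}\|$, where $Z$ and $Y$ are orthonormal bases of $x^\perp$ and $(P_1x)^\perp$.
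This is the known eigenvector condition number; see \cite{DT,Shao}.
For a defective eigenvalue of a matrix, where $d=k=1$, the factor $\|P_0^+x\|$ relating eigenvector and eigenvalue displacements appears in \cite{EP}.
\end{remark}

\subsection{Clustered eigenvalues}
If other eigenvalues are very close to $\lambda_0$, the limit in Theorem \ref{thm:main}(c) may describe only tiny residuals.
The next theorem is nonasymptotic, and it allows $\Gamma_\varepsilon$ to contain other eigenvalues.
Part (a) refines the argument of Jia and Zheng \cite[Theorem 3.1]{JZ}.
Part (b) shows that, in the worst case, the refined bound loses only a factor depending on $d$.

\begin{theorem}\label{thm:cluster}
Let $\X$ be spanned by a unit vector $x$, and put
\[
\sigma:=\sigma_{n-1}(P_0),\qquad q(z):=\sum_{j=1}^dz^jP_0^+P_jx,\qquad\chi(t):=\sum_{j=1}^d\|P_0^+P_j\|\,t^j.
\]
\begin{itemize}
\item[\rm(a)] If $\chi(|\mu-\lambda_0|)\le\frac12$, then $\sin\angle(x,\tx)\le2\bigl(\rho/\sigma+\|q(\mu-\lambda_0)\|\bigr)$.
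\item[\rm(b)] If $0<\varepsilon\le\sigma$, $\delta(\varepsilon)<\infty$ and $\chi(\delta(\varepsilon))\le\frac12$, then
\[
\frac{\Phi(\varepsilon)}{4\cdot8^d}\le\omega(\varepsilon)\le2\Phi(\varepsilon),\qquad
\Phi(\varepsilon):=\frac\varepsilon\sigma+\sum_{j=1}^d\|P_0^+P_jx\|\,\delta(\varepsilon)^j.
\]
\end{itemize}
\end{theorem}
\begin{proof}
Let $z=\mu-\lambda_0$, $\theta=\angle(x,\tx)$ and $E=P_0^+(P(\mu)-P_0)$. Then $\|E\|\le\frac12$ and $Ex=q(z)$.
From $P_0^+r=\Pi_x\tx+E\tx$ we get
\[
(I+E)\Pi_x\tx=P_0^+r-(x^*\tx)q(z).
\]
This proves (a).
It also gives $\|q(z)\|\cos\theta\le\rho/\sigma+\frac32\sin\theta$.
Since $1\le\cos\theta+\sin\theta$ and $\|q(z)\|\le\frac12$, we obtain
\begin{equation}\label{eq:qlower}
\|q(z)\|\le\rho/\sigma+2\sin\theta.
\end{equation}

The upper bound in (b) follows from (a).
For the lower bound, write $\delta=\delta(\varepsilon)$ and $\omega=\omega(\varepsilon)$.
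Choose a unit vector $x'\perp x$ with $\|P_0x'\|=\sigma$.
The unit vector $(1-\varepsilon^2/\sigma^2)^{1/2}x+(\varepsilon/\sigma)x'$ has residual norm $\varepsilon$ at $\lambda_0$, so $\varepsilon/\sigma\le\omega$.
At every point of $\Gamma_\varepsilon$ some unit vector has residual norm at most $\varepsilon$.
Hence \eqref{eq:qlower} gives $\|q(z)\|\le3\omega$ whenever $\lambda_0+z\in\Gamma_\varepsilon$.

The set $\Gamma_\varepsilon$ is compact and connected, and $\delta>0$.
So it contains points $\lambda_0+z_i$ with $|z_i|=i\delta/d$, for $i=0,\dots,d$.
We write $q$ in Lagrange form at these nodes, and use that the norm $\sum_j|p_j|\delta^j$ of a scalar polynomial $\sum_jp_jz^j$ is submultiplicative. This gives
\[
\sum_{j=1}^d\|P_0^+P_jx\|\delta^j
\le3\omega\sum_{i=0}^d\prod_{l\ne i}\frac{\delta+|z_l|}{\bigl||z_i|-|z_l|\bigr|}
\le3\omega\sum_{i=0}^d\frac{(2d)!}{d!\,i!\,(d-i)!}
=3\omega\,2^d\binom{2d}{d}.
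\]
Therefore $\Phi(\varepsilon)\le(1+3\cdot8^d)\,\omega\le4\cdot8^d\,\omega$.
\end{proof}

\section{Comparison with the error bounds from linearizations}\label{sec:compare}
We first show that \eqref{eq:linear} is never worse than \eqref{eq:old}.
We include the \emph{block Kronecker linearizations} \cite{DLPV},
\begin{equation}\label{eq:BK}
L(\lambda)=\begin{bmatrix}M(\lambda)&L_b(\lambda)^T\otimes I_n\\L_a(\lambda)\otimes I_n&0\end{bmatrix},\qquad a+b+1=d.
\end{equation}
Here $L_a(\lambda)$ is the $a\times(a+1)$ pencil with $-1$ on the diagonal and $\lambda$ on the superdiagonal.
Its kernel is spanned by $\Lambda_a(\lambda):=[\lambda^a,\dots,\lambda,1]^T$, and the pencil $M$ satisfies $(\Lambda_b^T\otimes I_n)M(\Lambda_a\otimes I_n)=P$.
The Frobenius companion form $L_F(\lambda)$ is a case with $b=0$, and it satisfies $L_F(\Lambda_{d-1}\otimes I_n)=e_1\otimes P$.

\begin{theorem}\label{thm:dominate}
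Let $0\ne x\in\X$, and suppose that $\mu$ is not an eigenvalue. Then
\begin{equation}\label{eq:sup}
\sep_P(\mu,\X)\ \ge\ \sep_P(\mu,x)\ =\ \sup\frac{\sep_L(\mu,v)}{\|g(\mu)\|},
\end{equation}
where the supremum runs over all linearizations and factorizations satisfying {\rm P1} and {\rm P2} with $\mu\in\Omega$.
For the pencil \eqref{eq:BK}, with $v$ an eigenvector whose leading $(a+1)n$ entries are $\Lambda_a(\lambda_0)\otimes x$, we have
\begin{equation}\label{eq:BKbound}
\sin\angle(x,\tx)\le\frac{\rho}{\sep_P(\mu,x)}\le\frac{\rho}{\|\Lambda_a(\mu)\|\,\|\Lambda_b(\mu)\|\,\sep_L(\mu,v)}.
\end{equation}
\end{theorem}
\begin{proof}
The first inequality in \eqref{eq:sup} follows from $\Pi_\X=\Pi_\X\Pi_x$.
Let $J=e_i^T\otimes I_n$ be as in P2. Then P1 and P2 give
\begin{equation}\label{eq:resolvent}
P(\mu)^{-1}=JL(\mu)^{-1}(g(\mu)\otimes I_n).
\end{equation}
Since $Jv=x$, we have $\Pi_xJ=\Pi_xJ\Pi_v$.
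Hence $\|\Pi_xP(\mu)^{-1}\|\le\|g(\mu)\|\|\Pi_vL(\mu)^{-1}\|$, so the supremum is at most $\sep_P(\mu,x)$.

For the reverse inequality, let $t>0$ and consider
\[
L(\lambda)=\diag(I_n,t^{-1}I)\,L_F(\lambda)\,\diag(t^{-1}I,I_n),
\]
which satisfies P1 and P2 with $H=\diag(tI,I_n)(\Lambda_{d-1}\otimes I_n)$ and $g=e_1$.
As $t\to0$, we have $v\to e_d\otimes x$ and $L(\mu)^{-1}\to(e_de_1^T)\otimes P(\mu)^{-1}$.
Thus $\sep_L(\mu,v)\to\sep_P(\mu,x)$.

Now let $L$ be as in \eqref{eq:BK}, and solve $L(\mu)\left[\begin{smallmatrix}s_1\\s_2\end{smallmatrix}\right]=\left[\begin{smallmatrix}c\\0\end{smallmatrix}\right]$.
The second block row gives $s_1=\Lambda_a(\mu)\otimes y$ for some $y$.
Multiplying the first block row by $\Lambda_b(\mu)^T\otimes I_n$ gives $P(\mu)y=(\Lambda_b(\mu)^T\otimes I_n)c$.
So the leading block of $L(\mu)^{-1}$ is $(\Lambda_a(\mu)\Lambda_b(\mu)^T)\otimes P(\mu)^{-1}$.
The contraction $[\,I_{a+1}\otimes\Pi_x\ \ 0\,]$ annihilates $v$. Therefore
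\[
\|\Pi_vL(\mu)^{-1}\|\ge\|\Lambda_a(\mu)\|\,\|\Lambda_b(\mu)\|\,\|\Pi_xP(\mu)^{-1}\|.
\]
Together with \eqref{eq:linear}, this proves \eqref{eq:BKbound}.
\end{proof}

Even the right-hand side of \eqref{eq:BKbound} improves \cite[Theorem 5.2]{Perez}, which has $\max\{1,|\mu|^{d-1}\}$ in place of $\|\Lambda_a(\mu)\|\|\Lambda_b(\mu)\|$.
The gain is $\sqrt{(a+1)(b+1)}$ when $|\mu|=1$.
For the Frobenius form, the right-hand side is the Nakatsukasa--Tisseur bound, as stated in \cite[Theorem 5.1]{Perez}.

The supremum in \eqref{eq:sup} is taken for one $\mu$ at a time.
A fixed linearization cannot reproduce Theorem \ref{thm:main} when $\alpha>1/m_1$, as we show next.

\begin{theorem}\label{thm:loss}
Fix a linearization and a factorization satisfying {\rm P1} and {\rm P2}.
There is $c>0$ such that, for all $0\ne x\in\X$ and all approximate eigenpairs with $\mu\in\Omega$ and $0<|\mu-\lambda_0|\le R_0$, the bound \eqref{eq:old} satisfies
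\[
\beta_L\ge c\,\rho^{1/m_1}.
\]
If $m_2=m_1$, then also $\beta_L\ge c$.
\end{theorem}
\begin{proof}
Let $z=\mu-\lambda_0$ and $s=\sep_L(\mu,v)$.
Below, $c_1,c_2,\dots$ are positive constants independent of $x$, $\mu$ and $\tx$.
By regularity, $B$ is injective on $\ker L(\lambda_0)$, so $|b_{11}|\ge c_1$ in \eqref{eq:schur}.
Also $s\le\|L(\mu)\|\le c_2$.
Inverting \eqref{eq:schur} gives
\[
\|L(\mu)^{-1}\|\le\frac1{|zb_{11}|}\Bigl(1+\frac{c_2}s\Bigr)+\frac1s\le\frac1{c_3|z|s}.
\]
By \eqref{eq:resolvent}, $\|g(\mu)\|\|L(\mu)^{-1}\|\ge\|P(\mu)^{-1}\|$.
Using \eqref{eq:sv} and \eqref{eq:eigval}, we get
\[
\beta_L\ge c_3\rho|z|\,\|P(\mu)^{-1}\|\ge c_4\rho|z|^{1-m_1}\ge c_5\rho^{1/m_1}.
\]

Suppose $m_2=m_1$.
Since $L$ is unimodularly equivalent to $\diag(P,I)$, \eqref{eq:sv} gives $\sigma_2(L(\mu)^{-1})\ge c_6\|L(\mu)^{-1}\|$.
The matrices $\Pi_vL(\mu)^{-1}$ and $L(\mu)^{-1}$ differ by a matrix of rank one, so $1/s\ge\sigma_2(L(\mu)^{-1})$.
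Hence $\beta_L\ge c_6\rho\|P(\mu)^{-1}\|\ge c_6$.
\end{proof}

\section{Computable eigenvector error bounds}\label{sec:computable}
Like \eqref{eq:old}, the bounds above involve the exact eigenpair.
We now enclose the error using only $P(\lambda)$, $\mu$ and $\tx$.
We reduce the problem to a scalar equation and apply Rouch\'e's theorem.
This technique is used to locate clusters of zeros by Giusti, Lecerf, Salvy and Yakoubsohn \cite{GLSY}; see also \cite{HJLZ}, and see \cite{Yamamoto} for enclosures of simple eigenpairs of matrices.
What we add is an enclosure for the eigenvector that attains the exponent and the constant of Theorem \ref{thm:main}.
Rounding errors made in evaluating it are not considered.

Let $T_j:=P^{(j)}(\mu)/j!$, and let the columns of $Z$ be an orthonormal basis of $\tx^\perp$.
Assume $\widetilde\sigma:=\sigma_{\min}(T_0Z)>0$.
Let $w$ be a unit vector orthogonal to the range of $T_0Z$, let $G:=Z(T_0Z)^+$, and let $R>0$ solve
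\begin{equation}\label{eq:R}
\sum_{j=1}^d\|T_j\|R^j=\widetilde\sigma/2.
\end{equation}
Starting from $y_0:=\tx-Gr$ and $f_0:=w^*r$, define for $j\ge1$
\begin{equation}\label{eq:rec}
h_j:=\sum_{i=1}^jT_iy_{j-i},\qquad y_j:=-Gh_j,\qquad f_j:=w^*h_j.
\end{equation}
For an integer $m\ge1$ with $f_m\ne0$, put $\zeta:=-f_{m-1}/(mf_m)$.
Define scalars $\phi_j$ and vectors $\psi_j$ by expanding about $\zeta$:
\begin{equation}\label{eq:shift}
\sum_{j=0}^mf_jz^j=\sum_{j=0}^m\phi_j(z-\zeta)^j,\qquad
\sum_{j=0}^my_jz^j-\tx=\sum_{j=0}^m\psi_j(z-\zeta)^j.
\end{equation}

\begin{theorem}\label{thm:enclosure}
Assume $\widetilde\sigma>0$ and $f_m\ne0$.
Let $\eta>0$, put $\tau:=\|y_0\|\bigl((|\zeta|+\eta)/R\bigr)^{m+1}$, and suppose that
\begin{equation}\label{eq:test}
|\zeta|+\eta<R\qquad\text{and}\qquad|f_m|\eta^m>\sum_{j=0}^{m-1}|\phi_j|\eta^j+\widetilde\sigma\tau.
\end{equation}
Then $P(\lambda)$ has exactly $m$ eigenvalues, counted with algebraic multiplicity, in the disc $|\lambda-\mu-\zeta|<\eta$.
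Every eigenvector $x$ belonging to one of them satisfies
\[
\bigl|\tan\angle(x,\tx)-\|\psi_0\|\bigr|\le\Delta:=\sum_{j=1}^m\|\psi_j\|\eta^j+\tau.
\]
\end{theorem}
\begin{proof}
We have $\|G\|=1/\widetilde\sigma$, $\tx^*G=0$ and $T_0G=I-ww^*$.
Let $S_N=\sum_{j=0}^N\|y_j\|R^j$.
By \eqref{eq:R} and \eqref{eq:rec}, $\sum_{j=1}^N\|h_j\|R^j\le\widetilde\sigma S_N/2$, and so $S_N\le\|y_0\|+S_N/2$.
Thus $S_N\le2\|y_0\|$ and $\sum_{j\ge1}\|h_j\|R^j\le\widetilde\sigma\|y_0\|$.
Hence $y(z):=\sum_jy_jz^j$ and $f(z):=\sum_jf_jz^j$ converge for $|z|\le R$, and
\begin{equation}\label{eq:tails}
\Bigl\|\sum_{j>m}y_jz^j\Bigr\|\le\|y_0\|\Bigl|\frac zR\Bigr|^{m+1},\qquad
\Bigl|\sum_{j>m}f_jz^j\Bigr|\le\widetilde\sigma\|y_0\|\Bigl|\frac zR\Bigr|^{m+1}.
\end{equation}
Since $T_0y_0=f_0w$ and $T_0y_j+h_j=f_jw$, we obtain
\begin{equation}\label{eq:reduce}
P(\mu+z)y(z)=f(z)w,\qquad\tx^*y(z)=1.
\end{equation}

Let $[\,w\ \ Y\,]$ be unitary and put $D(z):=Y^*P(\mu+z)Z$.
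By \eqref{eq:R}, $\sigma_{\min}(D(z))\ge\widetilde\sigma/2$ for $|z|\le R$.
By \eqref{eq:reduce}, $|\det[\,y(z)\ \ Z\,]|=1$ and
\[
[\,w\ \ Y\,]^*P(\mu+z)[\,y(z)\ \ Z\,]=\begin{bmatrix}f(z)&*\\0&D(z)\end{bmatrix}.
\]
In particular,
\begin{equation}\label{eq:det}
|\det P(\mu+z)|=|f(z)|\,|\det D(z)|.
\end{equation}
So the eigenvalues $\mu+z$ with $|z|<R$ correspond to the zeros of $f$, with multiplicities, and the eigenspace of each is spanned by $y(z)$.

By \eqref{eq:test} and \eqref{eq:tails}, $|f(z)-f_m(z-\zeta)^m|<|f_m|\eta^m$ on the circle $|z-\zeta|=\eta$.
Rouch\'e's theorem gives exactly $m$ zeros inside it.
At such a zero, $\tan\angle(y(z),\tx)=\|y(z)-\tx\|$ by \eqref{eq:reduce}, and $\|y(z)-\tx-\psi_0\|\le\Delta$ by \eqref{eq:shift} and \eqref{eq:tails}.
\end{proof}

\begin{theorem}\label{thm:efficient}
Let $\lambda_0$ have geometric multiplicity one and algebraic multiplicity $m$.
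There is $C>0$ with the following property.
For all approximate eigenpairs with $|\mu-\lambda_0|\le R_0$ and sufficiently small $\rho>0$, the hypotheses of Theorem \ref{thm:enclosure} hold with this $m$ and $\eta=C\rho^{(m+1)/m^2}$, and the enclosed eigenvalue is $\lambda_0$.
Moreover, uniformly as $\rho\to0$,
\[
\Delta=O\bigl(\rho^{\alpha+1/m^2}\bigr)\qquad\text{and}\qquad\|\psi_0\|+\Delta\le(\kappa+o(1))\rho^\alpha.
\]
\end{theorem}
\begin{proof}
Put $s=\rho^{1/m}$ and $z_0=\lambda_0-\mu$.
By \eqref{eq:eigval}, $z_0=O(s)$, and by Theorem \ref{thm:main}, $\Pi_{\tx}\to\Pi_\X$.
Hence $\widetilde\sigma=\sigma_{n-1}(P(\mu)\Pi_{\tx})\to\sigma_{n-1}(P_0)>0$ and $\|y_0\|\to1$.
Also, for small $\rho$, the radius $R$ exceeds a fixed $R_1\in(0,R_0/2]$.

By \eqref{eq:det}, $f(z)=(z-z_0)^mF(z)$, where $F$ is holomorphic and $|F(z)|\asymp1$ on $|z|\le R_1$, uniformly in the approximate eigenpair.
Cauchy's estimates bound the first $m+1$ Taylor coefficients of $F$, so
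\[
f_m=F(0)+O(s),\qquad f_{m-1}=-mz_0F(0)+O(s^2),\qquad\zeta=z_0+O(s^2).
\]
On the disc $\mathcal D=\{|z-\zeta|\le s\}$ we have $z=O(s)$. Therefore, by \eqref{eq:tails},
\[
\sum_{j=0}^m\phi_j(z-\zeta)^j=f(z)+O(s^{m+1})=F(0)(z-\zeta)^m+O(s^{m+1}).
\]
Cauchy's estimates on $\mathcal D$ give $\phi_j=O(s^{m+1-j})$ for $j<m$.
So, for all $\eta\le s$, the right-hand side of the second inequality in \eqref{eq:test} is at most $C's^{m+1}$, with $C'$ independent of $\eta$.
Since $|f_m|\asymp1$, \eqref{eq:test} holds for $\eta=Cs^{1+1/m}$, with $C$ large and fixed and $\rho$ small.
The enclosed eigenvalues lie within $O(s)$ of $\lambda_0$, so they equal $\lambda_0$.

For $z\in\mathcal D$ we have $1\le\|y(z)\|\le2\|y_0\|$ and $\|P(\mu+z)y(z)\|=|f(z)|=O(\rho)$.
By Theorem \ref{thm:main}(a), $y(z)=t\,y(z_0)+e$ for some scalar $t$ and some vector $e=O(\rho^\alpha)$.
Multiplying by $\tx^*$ shows that $t=1+O(\rho^\alpha)$.
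Thus $y(z)-y(z_0)=O(\rho^\alpha)$, and by \eqref{eq:tails},
\[
\sum_{j=0}^m\psi_j(z-\zeta)^j=y(z_0)-\tx+O(\rho^\alpha)\qquad(z\in\mathcal D).
\]
Cauchy's estimates give $\psi_j=O(\rho^\alpha s^{-j})$ for $j\ge1$. Hence
\[
\Delta=O(\rho^\alpha\eta/s)+O(s^{m+1})=O\bigl(\rho^{\alpha+1/m^2}\bigr).
\]
Finally, $\|\psi_0\|+\Delta\le\tan\angle(\X,\tx)+2\Delta$, and Theorem \ref{thm:main}(b) applies.
\end{proof}

The multiplicity need not be known.
Theorem \ref{thm:enclosure} is valid for every $m$ and $\eta$ that pass \eqref{eq:test}, so one can try several and keep the smallest bound.
Both proofs remain valid with Frobenius norms in \eqref{eq:R}.
For a given $m$, the data \eqref{eq:shift} then cost $O(n^3+(d+m)dn^2)$ operations, while a dense generalized Schur form of a linearization costs $O(d^3n^3)$.

\begin{remark}
The restriction to geometric multiplicity one is unavoidable for bounds that are continuous in the coefficients.
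Suppose $\dim\X\ge2$, and approximate $P(\lambda)$ by a sequence of polynomials of degree $d$ with $nd$ simple eigenvalues.
Along a subsequence, their unit eigenvectors converge to at most $nd$ vectors, and some unit $\tx\in\X$ is parallel to none of these.
Any continuous upper bound for the angle from $\tx$ to the nearest eigenvector is then positive at $(P,\lambda_0,\tx)$, although $\rho=0$ there.
\end{remark}

\section{Examples}\label{sec:examples}
The examples can be checked by hand. They use
\[
P(\lambda)=\begin{bmatrix}p(\lambda)&0\\-\lambda^k&1\end{bmatrix},\qquad p(0)=0,\qquad\lambda_0=0,\qquad x=e_1,
\]
for which $\sep_P(\mu,x)^{-2}=1+|\mu^k/p(\mu)|^2$.

\begin{example}[a simple eigenvalue]
Let $p(\lambda)=\lambda(\lambda-t)$ and $k=2$, with $0<t\le1$, and let $0<|\mu|\le t/2$.
Then \eqref{eq:linear} gives $\sin\angle(x,\tx)\le\sqrt2\,\rho$.
For the Frobenius form, $\|B\|=\sqrt2$ and $\widehat A-t\widehat B$ is singular, so $\sep_L(\mu,v)\le\sqrt2\,|\mu-t|$.
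The bounds of \cite{NT} and \cite[Theorem 5.2]{Perez} for this form are therefore at least $\rho/(3t)$.
The gain is unbounded as $t\to0$, although the eigenvalue is simple and $\max_i\|A_i\|=\sqrt2$.
\end{example}

\begin{example}[defective eigenvalues]
Let $p(\lambda)=\lambda^m$ and $1\le k\le m$.
Then \eqref{eq:smith} holds with $U(z)=\left[\begin{smallmatrix}1&0\\z^k&1\end{smallmatrix}\right]$ and $W(z)=I_2$.
Hence $\alpha=k/m$, with $\kappa=1$ if $k<m$ and $\kappa=\sqrt2$ if $k=m$.
So every rational exponent in $(0,1]$ occurs.

Take $m=4$, $k=3$, $\mu=10^{-4}$, and $\tx$ parallel to $[1,\mu^3]^T$.
Then $\rho\approx10^{-16}$, and both the error and $\kappa\rho^\alpha$ are about $10^{-12}$.
For the Frobenius form with $g=e_1$ we have $v=e_4\otimes x$, so
\[
\beta_L\ge\|\Pi_vL_F(\mu)^{-1}(e_1\otimes r)\|=\|\Pi_v(\Lambda_3(\mu)\otimes\tx)\|\ge10^{-4}.
\]

For the direct sum of the cases $(m,k)=(5,4)$ and $(2,1)$, we get $\alpha=\min\{4/5,1/2\}=1/2$.
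The eigenvalue error has exponent $1/5$, set by the long chain, while the eigenvector error is governed by the short chain.
\end{example}

\begin{example}[a cluster]
Let $p(\lambda)=\lambda(\lambda^3-t^3)$ and $k=3$, with $t>0$ small.
Near the origin $\sigma_{\min}(P(\mu))\asymp|p(\mu)|$, so $\delta(\varepsilon)\asymp\min\{\varepsilon t^{-3},\varepsilon^{1/4}\}$.
In Theorem \ref{thm:cluster} we have $\sigma=1$, $q(z)=-z^3e_2$ and $\chi(s)=s^3$.
Hence, uniformly for small $t$ and $\varepsilon$,
\[
\omega(\varepsilon)\asymp\varepsilon+\min\{\varepsilon^3t^{-9},\,\varepsilon^{3/4}\}.
\]
At $\varepsilon=t^4$, the worst-case error has order $t^3$.
First-order theory, with $\kappa=1$, would suggest $t^4$, while a bound proportional to the eigenvalue error gives only $t$.
\end{example}

\end{document}
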